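# Multi-Robot-Guided Crowd Evacuation Without Coverage: Exponential Convergence and the Number of Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots carrying directional signs can guide a crowd that far outnumbers them. For a hydrodynamic model of this task, Zheng et al. state that the errors are ultimately bounded if the robots cover the environment and the unknown force varies slowly. We prove global existence and exponential convergence to the target density without coverage, under a persistent unknown force that may vary arbitrarily fast. The result assumes a spatially regular force, an elliptic guidance kernel, exact observation of the crowd, and no bound on the robots' inputs. To each density we attach a holding number, defined by a convex minimization. Suppose the crowd starts nearly at rest, and the initial and target densities are regular and share a convex support suitably placed inside the room. Then every team larger than both holding numbers succeeds, and every team smaller than that of the target fails. We also show that bounded robot speeds cannot give convergence when the class of unknown forces is infinite-dimensional.

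## I. Introduction

In an evacuation, many people must be brought to a safe configuration while unpredictable forces act on them. Robots carrying signs can help, but each one influences only the people near it, and only with limited strength. A designer therefore needs to know how many robots are required and what accuracy they can guarantee.

Microscopic descriptions, such as social force models [3], follow each person. They represent the robots easily, but their dimension grows with the crowd. Macroscopic descriptions use a density and a velocity field instead [4].

Much of the macroscopic control theory assumes that the input is a freely chosen field or enters linearly. Duprez, Morancey and Rossi [5] control the continuity equation by localized velocity fields. Nersisyan [6] proves approximate controllability of the compressible Euler system by a finite-dimensional force. Happ, Jacob and Totzeck [7] stabilize second-order mean-field systems, with convergence of positions when the control operator is surjective. Kalise, Moschen and Pavliotis [8] locally stabilize diffusive swarms by finite-rank feedback, with a residual error under disturbances.

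Indirect control acts through leaders or moving actuators. Maffettone et al. [9] derive conditions on the mass that a continuum of leaders needs to shape first-order diffusive followers; see also the review [10]. Their threshold is the closest analogue of ours. Azmi, Kunisch and Rodrigues [11] stabilize parabolic equations by one actuator that imitates several static ones. In both settings, diffusion damps the small scales.

The closest work is that of Zheng et al. [1], which extends [2]. They couple finitely many robots to a pressureless Euler system, which has no such damping. Their Theorem 1 states uniform ultimate boundedness of the $L^2$ errors when the robots cover the environment and the unknown force $G$ is bounded and slowly varying. Their Theorem 2 states exponential convergence when $G$ eventually vanishes. Both take the existence of a global closed-loop solution for granted.

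In this paper, we keep their model and design a different controller. We assume that the kernel is elliptic (Assumption 1), that $G$ is regular in space (Assumption 2), that the crowd is observed exactly, and that the inputs are unconstrained. The contributions are as follows.

1. Under an explicit inequality on the number of robots, the crowd tracks a smooth evacuation plan with exponentially decaying error, uniformly in space, and the solution is global (Theorem 1). Coverage is not needed, and $G$ need not decay or vary slowly.
2. For regular densities with a common convex support (Assumption 3) and a crowd nearly at rest, $n>\max\{n_*(\rho_0),n_*(\rho_*)\}$ robots suffice, where $n_*$ is defined in (6) (Theorem 2).
3. No controller succeeds with $n<n_*(\rho_*)$, so the count is sharp whenever $n_*(\rho_0)\le n_*(\rho_*)$. Growing speeds are also unavoidable in general (Theorem 3).

Our hypotheses on spatial regularity and on the strength of the team are not made in [1]. Remark 2 shows that convergence requires some conditions of this kind.

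We use several known ideas: fast switching [11], [12], Moser's interpolation of densities [13], time-delay estimation of disturbances [14], and commutator estimates [15]. The main difficulty is that switching leaves small-scale errors, which never dissipate and could produce shocks. Estimate (15), a relative of Vishik's logarithmic estimate [16], shows that a fixed team can remove them on geometrically growing time intervals.

Section II presents the model. Section III contains the design and all proofs. Section IV summarizes the algorithm, and Section V concludes.

## II. Two-scale modeling of humans and robots

### A. Microscopic modeling

We recall the model of [1]. The environment $\Omega\subset\mathbb R^2$ is open, bounded and convex. Humans interact through the potential
$$U(x)=C_re^{-|x|/\sigma_r}-C_ae^{-|x|/\sigma_a}.$$
They are also subject to an unknown force $G$ and a navigation force $F$. Robot $i$ has position $r_i\in\Omega$ and sign direction $\theta_i$, and
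$$\ddot r_i=\tau_i,\qquad \dot\theta_i=\eta_i,\qquad F(x,t)=\sum_{i=1}^n\bar K(x-r_i)\,\mathbf e(\theta_i).\tag{1}$$
Here $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, the kernel $\bar K$ is continuous with compact support, and $\tau_i,\eta_i$ are the inputs.

### B. Macroscopic modeling

The probability density $\rho$ and velocity $u$ of the crowd satisfy
$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_tu+u\cdot\nabla u=F+G-\nabla U*\rho,\tag{2}$$
with zero flux through $\partial\Omega$.

By a *solution* we mean a pair with the following properties. The field $u$ is bounded and Lipschitz on $\mathbb R^2$, locally uniformly in time. The density $\rho(t)$ is the image of a bounded density $\rho_0$ under the flow of $u$, and is supported in $\bar\Omega$. The momentum equation holds along every trajectory starting in $\operatorname{supp}\rho_0$. Classical solutions have these properties. Values of $u$ where there are no people play no role, and uniqueness refers to the motion of the crowd.

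The potential satisfies $|\nabla U(x)-\nabla U(x')|\le C|x-x'|(|x|^{-1}+|x'|^{-1})$. Hence, if $\rho,\rho'$ are the images of one probability density under maps $X,X'$, then
$$|\nabla U*\rho(x)-\nabla U*\rho'(x')|\le C(1+\|\rho\|_\infty+\|\rho'\|_\infty)\big(|x-x'|+\|X-X'\|_\infty\big).\tag{3}$$
By Gronwall's inequality, solutions are unique for given forces $F,G$ that are uniformly Lipschitz in $x$.

**Problem (Crowd evacuation).** Given a target density $\rho_*$, choose the inputs from the past motion of the crowd so that the solution is global and $(\rho,u)\to(\rho_*,0)$ for every admissible $G$.

## III. Control design

### A. Design philosophy

A time average of $F$ has the form $\bar K*m$, where $m$ is an $\mathbb R^2$-valued measure on $\bar\Omega$ with total variation $|m|\le n$. We therefore define the *cost* of a field $f$ on a compact set $S$ by
$$[f]_S=\inf\{|m|:\ \operatorname{supp}m\subset\bar\Omega,\ \ \bar K*m=f\text{ on }S\}.\tag{4}$$
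This is a seminorm, possibly infinite. A finite infimum is attained, by weak-* compactness. The controller will only request fields of cost at most $n$, and will realize them on average.

Write $\Lambda^s=(1-\Delta)^{s/2}$, and let $B$ be the Bessel kernel, so that $\Lambda^sB=\delta_0$. Away from the origin, $B$ is smooth and its derivatives decay exponentially.

**Assumption 1 (Elliptic kernel).** For some $s>3$, $c_K\ne0$ and $\kappa\in L^1(\mathbb R^2)$,
$$\Lambda^s\bar K=c_K\delta_0+\kappa.\tag{5}$$

We call a compact set $S\subset\Omega$ *accessible* if $S-\operatorname{supp}\bar K\subset\Omega$, or if the Fourier transform of $\bar K$ is nonnegative. Small closed neighborhoods of an accessible set are accessible. Fix an integer $k>s$.

**Assumption 2 (Unknown force).** $G$ is measurable and $G(\cdot,t)\in\mathcal G$ for all $t$. Here $\mathcal G$ is a known nonempty convex set of fields supported in a fixed ball. It is bounded in $W^{k,\infty}$ and closed under uniform convergence.

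The *holding number* of a density $\rho$ is
$$n_*(\rho)=\sup_{g\in\mathcal G}\,[\nabla U*\rho-g]_{\operatorname{supp}\rho}.\tag{6}$$

*Function spaces.* Let $E$ consist of those $f$ for which $\Lambda^sf$ is a finite measure, and let $\|f\|_E$ be its total variation. Let $E_1$ be the subspace where $\Lambda^sf\in L^1$.

Let $P_j$ be the Fourier multiplier with symbol $\varpi(2^{-j}\xi)$. Here $\varpi$ is smooth and radial, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$ for $j\ge1$, and define the Besov norms
$$\|f\|_\alpha=\sup_{j\ge0}2^{j\alpha}\|\Delta_jf\|_{L^1}\qquad(0<\alpha<\infty).$$
The symbol $\|\cdot\|_\infty$ denotes the uniform norm.

Fix $\gamma$ with $\max\{2,s-2\}<\gamma<s-1$, and put $c_1=\frac{s-3}{s-2}$ and $c_2=1-\frac\gamma{s-1}$. Summing Bernstein's inequalities [15, Ch. 2] over dyadic blocks gives
$$\|f\|_s+\|P_Jf\|_E\le C\|f\|_E,\qquad \|f\|_E\le C_\alpha\|f\|_\alpha\quad(\alpha>s),\tag{7}$$
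$$\|f\|_{C^1}\le C\|f\|_\infty^{c_1}\|f\|_s^{1-c_1}\le C\|f\|_s,\qquad\|f-P_Jf\|_\infty\le C2^{-J}\|f\|_s,\tag{8}$$
$$\|f\|_{H^1}+\|f\|_\infty+\|\nabla U*f\|_E\le C\|f\|_\gamma\le C\|f\|_{L^1}^{c_2}\|f\|_{s-1}^{1-c_2}.\tag{9}$$
In (9) we used that $\nabla U*$ has a symbol of order $-2$, because $e^{-|x|}$ has Fourier transform $2\pi(1+|\xi|^2)^{-3/2}$.

A function with $\|f\|_\alpha<\infty$ for some $\alpha>s$ lies in $E_1$. Multiplication by $\chi\in C_c^\infty$ is bounded on $E$, since $\Lambda^s\chi\Lambda^{-s}-\chi$ is a pseudodifferential operator of order $-1$. We also use the product estimate $\|fg\|_\alpha\le C(\|f\|_\infty\|g\|_\alpha+\|g\|_\infty\|f\|_\alpha)$ [15, Ch. 2].

**Remark 1.** Assumption 1 holds for every $C^1$ kernel $\bar K(x)=K_0(|x|)$ with $K_0\in C_c^\infty([0,\infty))$, unless all odd derivatives of $K_0$ vanish at $0$. To see this, let $s-2\ge3$ be the order of the first nonzero odd derivative. The profile of $B$ is a polynomial times $e^{-r}$, and its first odd Taylor term also has order $s-2$. For a suitable $c_K$ these terms cancel, so $\bar K-c_KB\in W^{s+1,1}\subset E_1$.

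The argument also applies, with $s=5$, to the decreasing kernel $(1-|x|/R)_+^5(1+5|x|/R)$, whose sixth derivatives near $|x|=R$ are measures. This kernel is positive definite [17]. So every compact subset of $\Omega$ is accessible for it, whatever the range $R$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) If $S$ is accessible, then $[f]_S\le C_S\|f\|_E$ for all $f\in E$.*

*(b) If $D$ is accessible and convex with $0\in\operatorname{int}D$, then $[f]_{zD}\to[f]_D$ as $z\downarrow1$, uniformly on compact subsets of $E_1$.*

*Proof.* (a) We argue componentwise. Let $Q$ be the Banach space of restrictions to $S$ of functions in $E_1$, with the quotient norm. Define $\pi,A:L^1(\mathbb R^2)\to Q$ by $\pi\psi=B*\psi$ and $A\psi=c_K^{-1}\bar K*(1_\Omega\psi)$. Then $\pi$ is onto, and
$$(A-\pi)\psi=c_K^{-1}\pi\big(\kappa*(1_\Omega\psi)\big)-\pi(1_{\Omega^c}\psi).$$
The first term is a compact operator, because the translates of $\kappa$ by $\bar\Omega$ form a compact subset of $L^1$. The second is compact because $B$ is smooth away from $0$. A compact perturbation of a surjection has closed range, so $A$ has closed range.

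A functional annihilating this range is given by a distribution $\phi$ supported in $S$, since $C_c^\infty$ is dense in $E_1$. It satisfies $\langle\phi,\bar K*\psi\rangle=0$ for all $\psi\in C_c^\infty(\Omega)$. If $S-\operatorname{supp}\bar K\subset\Omega$, the same identity follows for all $\psi\in C_c^\infty(\mathbb R^2)$. If $\widehat{\bar K}\ge0$, take $\psi=\phi*\omega*\omega$ with a narrow even mollifier $\omega$, which gives $\int\widehat{\bar K}\,|\hat\phi\,\hat\omega|^2=0$. In both cases $\phi=0$, because the Fourier transforms involved are entire.

Thus $A$ is onto, and the open mapping theorem proves (a) on $E_1$. For $f\in E$, apply this to $P_Jf$ and take a weak-* limit of the measures.

(b) Let $f\in E_1$, and let $m$ attain $[f]_D$. Fix $z_0>1$ with $z_0^3D$ accessible. Let $m'$ be the restriction of $m$ to $z_0^2D$, and put $m''=m-m'$. Choose $\omega\in C_c^\infty(\operatorname{int}z_0^2D)$ equal to $1$ on $z_0D$, and set
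$$f_1=f-B*\kappa*m-c_K\,\omega\,(B*m'')\in E_1.$$
Then $f_1=c_KB*m'$ on $D$.

For $1<z<z_0$, write $g^z=g(\cdot/z)$, and let $m'_z$ be the image of $m'$ under $r\mapsto zr$. On $zD$ we have $f_1^z=c_KB^z*m'_z$, and therefore
$$f-\bar K*(m'_z+m'')=(f_1-f_1^z)+c_K(B^z-B)*m'_z-B*\kappa*(m'_z-m').$$
We claim that each term on the right tends to $0$ in $E$. The Fourier transform of $\Lambda^sB^z$ is
$$z^{2-s}\Big(1-\frac{1-z^{-2}}{1+|\xi|^2}\Big)^{-s/2}.$$
Since $(1+|\xi|^2)^{-1}$ is the transform of a probability density, the binomial series gives $\|B^z-B\|_E\to0$. This handles the second term. Together with continuity of dilations in $L^1$, it handles the first. The third tends to $0$ by continuity of translations of $\kappa$ in $L^1$.

Part (a) on $z_0D$ now gives $[f]_D\le[f]_{zD}\le|m|+o(1)$. The seminorms $[\cdot]_{zD}$ are uniformly Lipschitz on $E_1$, so the convergence is uniform on compact sets. ∎

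### B. Design of position and direction controllers

The following lemma is the usual switching construction.

**Lemma 2.** *Let $m$ be supported in $\bar\Omega$ with $|m|\le n$, and let $h>0$. From any state of the robots, there are smooth inputs on $[t,t+h]$ that keep them in $\Omega$ and give*
$$\Big\|\frac1h\int_t^{t+h}F\,dt'-\bar K*m\Big\|_\infty\le h.$$

*Proof.* By uniform continuity, $\bar K*m$ is a uniform limit of finite sums $n\sum_lw_l\bar K(\cdot-y_l)\mathbf e(\vartheta_l)$ with $y_l\in\Omega$, $w_l\ge0$ and $\sum w_l\le1$. Adding two opposite arrows at one point makes $\sum w_l=1$. Let the whole team stand arbitrarily close to $y_l$, with direction $\vartheta_l$, for a time $(1-\epsilon)w_lh$. Use the remaining time $\epsilon h$ to brake and to travel between stops. Travel changes the average by at most $2\epsilon n\|\bar K\|_\infty$. ∎

### C. Design of the navigation force

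Let $\rho_*\in W^{k,\infty}(\mathbb R^2)$ be a compactly supported probability density. A *plan* is a smooth family $(Y_t)_{t\ge0}$ of diffeomorphisms of $\mathbb R^2$ that equal the identity outside a fixed compact set, with $Y_t=\mathrm{id}$ for $t\ge T_Y$. Thus each person is labeled by his or her destination. The planned density, velocity and acceleration are
$$\bar\rho=Y_\#\rho_*,\qquad \bar u=\dot Y\circ Y^{-1},\qquad \bar a=\ddot Y\circ Y^{-1}.$$

The crowd starts from $(\bar\rho(0),\bar u(0))$. Its actual positions are given by $\dot X=u\circ X$ and $X_0=Y_0$, so that $\rho=X_\#\rho_*$.

Let $S$ be an accessible set whose interior contains $\bigcup_t\operatorname{supp}\bar\rho(t)$. Fix $\chi\in C_c^\infty(\operatorname{int}S)$ equal to $1$ near this union.

The design parameters are positive integers $L$, $T_1\ge\max\{T_Y,L+1\}$ and $1/h_0$. Stage $0$ is $[0,T_1)$, with sampling period $h_0$. For $l\ge1$, stage $l$ is $[T_l,T_{l+1})$ with $T_{l+1}=(L+1)T_l$, and its sampling period is $h_l=2^{-T_l}$. Sampling times are denoted by $t_\nu$.

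*1) Feedback design.* In stage $0$, the requested acceleration is $b=\bar a$. In stage $l\ge1$, we join the measured state to the target by the cubic
$$Z_t=\mathrm{id}+p\Big(\frac{t-T_l}{LT_l}\Big)(X_{T_l}-\mathrm{id})+LT_l\,q\Big(\frac{t-T_l}{LT_l}\Big)\dot X_{T_l},$$
where $p(r)=(1-r)^2(1+2r)$ and $q(r)=r(1-r)^2$. Then $(Z,\dot Z)$ equals $(X,\dot X)$ at $T_l$ and $(\mathrm{id},0)$ at $T_{l+1}$. We set
$$a=\ddot Z\circ X^{-1},\qquad b=P_{T_l}a.\tag{10}$$

*2) Disturbance compensation.* Let $\hat G_\nu\in\mathcal G$ be the time average of $G$ over $[t_{\nu-1},t_\nu]$. At the first sample of each stage, use a fixed element of $\mathcal G$ instead. For now, we let the controller know the past values of $G$ everywhere. Step 5 of the proof of Theorem 1 removes this knowledge.

*3) Robot control design.* At time $t_\nu$, choose a measure $m_\nu$ on $\bar\Omega$ with $|m_\nu|\le n$ and
$$\bar K*m_\nu=b(t_\nu)+\nabla U*\rho(t_\nu)-\hat G_\nu\quad\text{on }S,\tag{11}$$
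and apply Lemma 2. We will prove that $m_\nu$ exists.

The controller extends $u$ and $X$ from the crowd to the plane by solving
$$\partial_tu+u\cdot\nabla u=\chi\,(F+G-\nabla U*\rho)+(1-\chi)\,b(t_\nu),\qquad t_\nu\le t<t_{\nu+1}.\tag{12}$$
On the crowd, this is (2) as long as the crowd stays where $\chi=1$.

### D. Stability analysis

We begin with transport estimates. The essential point is that the factor $J$ in (15) does not multiply the source term.

**Lemma 3.** *Let $\|v(t)\|_s$ be bounded on $[t_0,t_1]$, with $\int_{t_0}^{t_1}\|\nabla v\|_\infty\le V$. Let $\partial_tf+v\cdot\nabla f=g$ and $\partial_t\rho+\nabla\cdot(\rho v)=0$, where $\|f(t_0)\|_s$, $\sup_t\|g\|_s$ and $\|\rho(t_0)\|_{s-1}$ are finite. Then, for $J\ge1$, with $C=C(s,V)$ and integrals over $[t_0,t]$,*
$$\|f(t)\|_s\le C\Big(\|f(t_0)\|_s+\int\big(\|g\|_s+\|\nabla f\|_\infty\|v\|_s\big)\Big),\tag{13}$$
$$\|\rho(t)\|_{s-1}\le C\Big(\|\rho(t_0)\|_{s-1}+\int\|\rho\|_\infty\|v\|_s\Big),\tag{14}$$
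$$\|P_Jf(t)\|_E\le C\Big(\|P_Jf(t_0)\|_E+\int\|P_Jg\|_E+J\int\big(\|\nabla v\|_\infty\|f\|_s+\|\nabla f\|_\infty\|v\|_s\big)\Big).\tag{15}$$

*Proof.* Let $\Theta_j$ be $\Delta_j$ or $2^{-js}\Lambda^s\Delta_j$. Its kernel has $L^1$ norm at most $C$ and first absolute moment at most $C2^{-j}$. We claim that, for $\alpha>1$,
$$\|[v\cdot\nabla,\Theta_j]f\|_{L^1}\le C2^{-j\alpha}\|\nabla v\|_\infty\|f\|_\alpha+C2^{-js}\|v\|_s\|\nabla P_jf\|_\infty.\tag{16}$$

Write $v=v'+v''$ with $v'=P_{j-3}v$. In the commutator with $v'$, the Fourier supports allow us to replace $f$ by $\sum_{|i-j|\le3}\Delta_if$. The moment bound then gives the first term of (16).

For $v''$, we have $\|v''\|_\infty\le C2^{-j}\|\nabla v\|_\infty$ and $\|v''\|_{L^1}\le C2^{-js}\|v\|_s$. The first inequality bounds $v''\cdot\nabla\Theta_jf$ and $\Theta_j(v''\cdot\nabla(f-P_jf))$ by the first term of (16). The second bounds $\Theta_j(v''\cdot\nabla P_jf)$ by the second term. This proves the claim.

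Integration along characteristics gives, for any function $\phi$,
$$\|\phi(t)\|_{L^1}\le e^{2V}\Big(\|\phi(t_0)\|_{L^1}+\int\|\partial_t\phi+v\cdot\nabla\phi\|_{L^1}\Big).$$
For (13), take $\phi=\Delta_jf$, use (16) with $\alpha=s$, and apply Gronwall's inequality. For (14), take $\phi=\Delta_j\rho$ and $\alpha=s-1$. In this case use also $\|\nabla P_j\rho\|_\infty\le C2^j\|\rho\|_\infty$ and the product estimate for $\rho\,\nabla\cdot v$. For (15), take $\phi=\Lambda^sP_Jf=\sum_{j\le J}\Lambda^s\Delta_jf$ and add the $J+1$ commutator bounds.

The norms in this argument are finite. Indeed, the argument applies to mollified data and coefficients. The quantities $\|\nabla f\|_\infty$ and $\|\rho\|_\infty$ stay bounded by the method of characteristics, and Fatou's lemma passes the resulting bounds to the limit. ∎

**Theorem 1 (Exponential tracking).** *Let Assumptions 1 and 2 hold, and let $\rho_*$, $Y$ and $S$ be as in Section III-C. Suppose that*
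$$n>\sup_{t\ge0,\ g\in\mathcal G}\big[\bar a(t)+\nabla U*\bar\rho(t)-g\big]_S.\tag{17}$$
*Then there is $\lambda>0$ with the following property. For every $\varepsilon>0$ there is a feedback, using only the model, the plan and the past motion of the crowd and robots, such that for every admissible $G$ the closed loop started at $(\bar\rho(0),\bar u(0))$ has a unique global solution. The crowd stays in $S$, and*
$$\|\rho-\bar\rho\|_\infty+\|\rho-\bar\rho\|_{H^1}+\|u-\bar u\|_{C^1}\le\varepsilon e^{-\lambda t}\qquad(t\ge0).$$

The right side of (17) is finite by Lemma 1(a). Note also that $(\bar\rho,\bar u)=(\rho_*,0)$ for $t\ge T_Y$.

*Proof.* **Step 0: local existence.** Consider (12) and the continuity equation on one sampling interval, with finite $\|u(t_0)\|_s$ and $\|\rho(t_0)\|_{s-1}$. Given a continuous field $v$ with $\sup_t\|v\|_s\le R$, transport $\rho$ by $v$. Then solve (12) with $v\cdot\nabla u$ in place of $u\cdot\nabla u$.

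By (7)–(9), (13) and (14), the map $v\mapsto u$ preserves this ball if $R$ is large and the time is short. The ball is complete in the uniform norm. For two fields $v,v'$,
$$(\partial_t+v\cdot\nabla)(u-u')=-(v-v')\cdot\nabla u'-\chi\nabla U*(\rho-\rho').$$
By (3), the map is therefore a contraction for short times. Hence a solution exists, and it continues as long as $\|u\|_s+\|\rho\|_{s-1}$ stays bounded.

**Step 1: bootstrap and growth bounds.** Let $2\delta>0$ be the gap in (17). By Lemma 1 and (9), we can fix $\varepsilon_0\in(0,1]$ such that $\|f\|_\gamma\le\varepsilon_0$ implies $[\nabla U*f]_S\le\delta$.

Put $\langle t\rangle=1+t$, $\zeta=\mathrm{id}-X^{-1}$ and $\bar\zeta=\mathrm{id}-Y^{-1}$. Then
$$\partial_t\zeta+u\cdot\nabla\zeta=u,\qquad \rho(x)=\rho_*(x-\zeta)\det(I-\nabla\zeta).\tag{18}$$
Define
$$e(t)=\|\zeta-\bar\zeta\|_{C^1}+\|u-\bar u\|_{C^1}+\|\rho-\bar\rho\|_\gamma.$$
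This function is continuous by the interpolation inequalities (8) and (9), and $e(0)=0$.

Let $[0,t^*)$ be the maximal interval on which the closed loop is defined and
$$e(t)\le\varepsilon_0\langle t\rangle^{-4},\qquad\|b(t_\nu)\|_E\le1+\sup_t\|\bar a\|_E.\tag{19}$$
We work on this interval. *The constants $C$ below do not depend on $L$, $T_1$, $h_0$, $t^*$ or $G$.*

By (19), $\|u\|_{C^1}+\|\zeta\|_{C^1}\le C\langle t\rangle^{-4}$ and $\|\rho\|_\gamma\le C$. So Lemma 3 applies with $v=u$ and $V\le C$. Since $\|F\|_E\le n\|\bar K\|_E$, the right side of (12) is bounded by $C$ in $E$. Estimates (13) and (14), with Gronwall's inequality, give
$$\|u\|_s\le C\langle t\rangle,\qquad\|\zeta\|_s+\|\rho\|_{s-1}\le C\langle t\rangle^2.\tag{20}$$
In particular, the solution extends to $t^*$ if $t^*<\infty$.

For $f=u$ and $f=\zeta$, the last integrand in (15) is at most $C\langle t\rangle^{-2}$. Hence, for all $J\ge1$,
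$$\|P_Ju\|_E\le C(\langle t\rangle+J),\qquad\|P_J\zeta\|_E\le C\langle t\rangle(\langle t\rangle+J).\tag{21}$$

**Step 2: the request has cost at most $n$.** Consider a stage $l\ge1$, and write $T=T_l$. Let $\zeta^\sharp$ and $u^\sharp$ solve $\partial_tf+u\cdot\nabla f=0$, with values $\zeta(T)$ and $u(T)$ at time $T$. Then (10) reads
$$a=\frac{p''}{(LT)^2}\,\zeta^\sharp+\frac{q''}{LT}\,u^\sharp.$$

Both transported fields satisfy $\|\nabla f\|_\infty\le CT^{-4}$. Since $T\ge L+1$, throughout the stage we have
$$\int_T^t\|\nabla f\|_\infty\|u\|_s\le C(L+1)^2T^{-2}\le C,\qquad\int_T^t\|\nabla u\|_\infty\le CT^{-3}.$$
Apply (13), and then (15) with $J=T$, starting from (20) and (21). This gives
$$\|u^\sharp\|_s+\|P_Tu^\sharp\|_E\le CT,\qquad\|\zeta^\sharp\|_s+\|P_T\zeta^\sharp\|_E\le CT^2.$$
Consequently,
$$\|a\|_s+\|b\|_E\le C/L.\tag{22}$$

Fix $L$ so large that (22) implies $\|b\|_E\le1$ and $[b]_S\le\delta$. We have $\bar a=0$ in stages $l\ge1$, and $b=\bar a$ in stage $0$. So at every sampling time $t_\nu\le t^*$, the right side of (11) has cost at most
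$$[\bar a+\nabla U*\bar\rho-\hat G_\nu]_S+[b-\bar a]_S+[\nabla U*(\rho-\bar\rho)]_S\le(n-2\delta)+\delta+\delta=n.$$
Thus $m_\nu$ exists and the second bound in (19) holds, also when $t_\nu=t^*$.

**Step 3: errors along trajectories.** Fix a label $y$ and a stage with sampling period $h$. Put $x(t)=X_t(y)$ and $x_\nu=x(t_\nu)$.

The right side of (12) is bounded in $C^1$, and $|\dot x|\le C$. By (3), $\nabla U*\rho$ changes by $O(h)$ during a sampling interval. Integrating (12) along $x$, and using (11) and Lemma 2, we obtain
$$\dot x(t_{\nu+1})-\dot x(t_\nu)=h\,b(x_\nu,t_\nu)+h\big[(\chi\hat G_{\nu+1})(x_{\nu+1})-(\chi\hat G_\nu)(x_\nu)\big]+O(h^2).$$
Here $\hat G_{\nu+1}$ denotes the average over $[t_\nu,t_{\nu+1}]$, also on the last interval of the stage. The bracket telescopes, so no regularity of $G$ in time is needed. If the stage starts at time $T$, then
$$\Big|\dot x(t)-\dot x(T)-\sum_{T\le t_\nu<t}h\,b(x_\nu,t_\nu)\Big|\le Ch\langle t\rangle.\tag{23}$$

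Let $w=\|X-Y\|_\infty+\|\dot X-\dot Y\|_\infty$, which is at most $C$ by (19). In stage $0$ we have $|b(x_\nu,t_\nu)-\ddot Y_{t_\nu}(y)|\le Cw(t_\nu)$. So (23) and Gronwall's inequality give $w\le Ch_0e^{CT_1}$. Once $T_1$ is fixed, we choose $h_0$ so that $w\le2^{-T_1}$ in this stage.

In stage $l\ge1$, (8) and (22) give $\|b-a\|_\infty\le C2^{-T_l}$. Moreover, $a(x_\nu,t_\nu)=\ddot Z_{t_\nu}(y)$ and $|\partial_t^3Z|\le C$. Hence (23) yields
$$\|X-Z\|_\infty+\|\dot X-\dot Z\|_\infty\le Ct^22^{-T_l}.$$
If the stage is completed, this gives $w(T_{l+1})\le CT_{l+1}^22^{-T_l}$. Within the stage, it gives $w(t)\le CLT_l\,w(T_l)+Ct^22^{-T_l}$. Combining these bounds, with $\bar t=\max\{t,T_1\}$,
$$w(t)\le CL\,\bar t^{\,3}\,2^{-\bar t/(L+1)^2}.\tag{24}$$

**Step 4: closing the bootstrap.** Since $Y^{-1}$ and $\bar u$ are uniformly Lipschitz, $\|\zeta-\bar\zeta\|_\infty+\|u-\bar u\|_\infty\le Cw$. By (18), $\|\rho-\bar\rho\|_{L^1}\le C\|\zeta-\bar\zeta\|_{C^1}$. Interpolating with (20) by means of (8) and (9), we find
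$$e(t)\le C\langle t\rangle^2w^{c_1c_2}\le CL\,\bar t^{\,5}e^{-2\lambda\bar t},\qquad\lambda=\frac{c_1c_2\ln2}{2(L+1)^2}.$$

Choose $T_1$ so large that the right side is at most $\frac12\varepsilon_0\langle t\rangle^{-4}$ for all $t\ge0$. If $t^*$ were finite, Steps 0 and 2 would continue the solution past $t^*$ with (19) intact. Hence $t^*=\infty$.

Taking $T_1$ larger still gives the stated estimate, by (9). By (24), it also keeps the crowd where $\chi=1$. So the solution satisfies (2) and the boundary condition. Uniqueness follows from (3), one sampling interval at a time.

**Step 5: using only the motion of the crowd.** For almost every past time $t$, equation (2) determines $G(\cdot,t)$ on $\operatorname{supp}\rho(t)$ from the observed motion. Let $G^\circ(t)$ be the element of $\mathcal G$ of least $L^2$ norm that agrees with $G(\cdot,t)$ there. It exists and is unique because $\mathcal G$ is compact and convex. It is measurable in $t$, being the limit as $j\to\infty$ of the minimizers over $\mathcal G$ of $\|g\|_{L^2}^2+j\int\rho|g-G|^2$.

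Run the controller with $G^\circ$ in place of $G$, and suppose it is defined up to $t_\nu$. Apply Steps 0–4 to the admissible force that equals $G^\circ$ before $t_\nu$ and $G$ afterwards. This produces the true motion on $[t_\nu,t_{\nu+1}]$, and so defines $G^\circ$ there.

Replacing $G$ by $G^\circ$ on this interval does not change the inputs, which were fixed at $t_\nu$. By uniqueness, it does not change the motion of the crowd either. By induction, the true motion is that of the closed loop with the admissible force $G^\circ$, to which Steps 0–4 apply. ∎

We next choose a plan for which (17) depends only on the initial and target densities.

**Assumption 3 (Densities).** $D$ is accessible and is the closure of a convex domain with smooth boundary. The probability densities $\rho_0,\rho_*$ vanish outside $D$. On $D$ they equal $d^k\phi_0$ and $d^k\phi_*$, where $\phi_0,\phi_*$ are smooth and positive on $D$. The function $d$ is smooth and positive in $\operatorname{int}D$, with $d=0$ and $\nabla d\neq0$ on $\partial D$.

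The target may place all but an arbitrarily small part of its mass in any prescribed open safe zones inside $D$.

**Theorem 2 (Evacuation).** *Let Assumptions 1–3 hold, and let the initial velocity be $u_0\in C_c^\infty(\Omega)$. Then $n_*(\rho_0)$ and $n_*(\rho_*)$ are finite. Suppose that*
$$n>\max\{n_*(\rho_0),\,n_*(\rho_*)\}$$
*and that $\|u_0\|_{C^k}$ is small enough, for instance $u_0=0$. Then there are a feedback as in Theorem 1 and constants $C,\lambda>0$ such that, for every admissible $G$, the solution is global and*
$$\|\rho-\rho_*\|_\infty+\|\rho-\rho_*\|_{H^1}+\|u\|_{C^1}\le Ce^{-\lambda t}.$$
*For arbitrary $u_0\in C_c^\infty(\Omega)$, the same conclusion holds for all sufficiently large $n$.*

*Proof.* Place the origin in $\operatorname{int}D$. The set $\mathcal G$ is compact in $E_1$, by the Arzelà–Ascoli theorem, interpolation and (7). Also $\nabla U*\rho_0$ and $\nabla U*\rho_*$ lie in $E_1$. Lemma 1(a) shows that the holding numbers are finite.

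Put $\rho^\mu=(1-\mu)\rho_0+\mu\rho_*$. Lemma 1(b) gives $\delta>0$ and an accessible set $S=zD$, with $z>1$, such that
$$[\nabla U*\rho^\mu-g]_S\le n-\delta\qquad(g\in\mathcal G)\tag{25}$$
for $\mu=0$ and $\mu=1$. The cost is convex, so (25) holds for all $\mu\in[0,1]$.

Following Moser [13], we realize this segment by a flow. Let $f=\rho_0-\rho_*$, and let $\Gamma$ be the Minkowski gauge of $D$. On $D\setminus\{0\}$, the field
$$W_0(x)=-x\int_1^{1/\Gamma(x)}f(rx)\,r\,dr$$
has divergence $f$. Near $\partial D$, $f$ is $(1-\Gamma)^k$ times a smooth function, so $W_0$ is $d^{k+1}$ times a smooth field.

Let $\omega$ be a cutoff equal to $1$ near $\partial D$ and to $0$ near the origin. Then $f-\nabla\cdot(\omega W_0)$ lies in $C_c^\infty(\operatorname{int}D)$ and has mean zero. By the Poincaré lemma with compact supports, it is the divergence of some $W_1\in C_c^\infty(\operatorname{int}D)$.

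The fields $v^\mu=(\omega W_0+W_1)/\rho^\mu$ are smooth on $D$, vanish on $\partial D$, and satisfy $\partial_\mu\rho^\mu+\nabla\cdot(\rho^\mu v^\mu)=0$. Extend them smoothly with compact support, and let $\Phi_\mu$ be their flow with $\Phi_1=\mathrm{id}$. Then $(\Phi_\mu)_\#\rho_*=\rho^\mu$.

For $t\ge1$, set $Y_t=\Phi_{\beta((t-1)/T)}$. Here $\beta$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty)$. Then $\|\bar a\|_E=O(T^{-2})$. For large $T$, (25) and Lemma 1(a) give the bound required in (17) for $t\ge1$.

For $t\le1$, set $Y_t=(\mathrm{id}+\psi(t)u_0)\circ\Phi_0$. Here $\psi$ is smooth, $\psi(0)=0$, $\psi'(0)=1$, and $\psi$ vanishes near $1$. This plan starts at $(\rho_0,u_0)$. As $\|u_0\|_{C^k}\to0$, we have $\bar a\to0$ in $C^k$. Also, $\bar\rho-\rho_0$ is bounded in $W^{k-1,\infty}$ and tends to $0$ uniformly. So for small $u_0$ the planned crowd stays in $\operatorname{int}S$, and (17) holds by (7), (9) and Lemma 1(a).

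For arbitrary $u_0$, choose $\sup|\psi|$ so small that each $Y_t$ is a diffeomorphism and the planned crowd stays in $\operatorname{int}S$. Then (17) holds for large $n$. In both cases, Theorem 1 completes the proof. ∎

For a fixed kernel and fixed densities, Lemma 1(a) shows that both holding numbers are below $1$ when $C_r$, $C_a$ and the $W^{k,\infty}$ bound on $\mathcal G$ are small. In that regime, a single robot evacuates a crowd that starts at rest.

The converse needs neither Assumption 1 nor Assumption 3, and it holds for a weaker measure of error:
$$\mathcal E(t)=\|\rho-\rho_*\|_{L^1}+\Big(\int\rho|u|^2\Big)^{1/2}.$$

**Theorem 3 (Necessity).** *Let $\bar K$ and the fields in $\mathcal G$ be continuous, and let $\rho_*$ be a bounded probability density with support $D\subset\bar\Omega$.*

*(a) If $n<n_*(\rho_*)$, there are $g\in\mathcal G$ and $c>0$ such that every global solution with $G\equiv g$ satisfies $\limsup_{t\to\infty}\mathcal E(t)\ge c$, whatever the inputs.*

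*(b) Let $G\equiv g\in\mathcal G$, and suppose that no single configuration of the $n$ robots in $\bar\Omega$ produces $\nabla U*\rho_*-g$ on $D$. Then there is $c>0$ such that, if $V\ge1$ and $|\dot r_i|,|\dot\theta_i|\le V$ on $[t,t+1]$ for all $i$, then $\sup_{[t,t+1]}\mathcal E\ge c/V$.*

*Proof.* Put $f_*=\nabla U*\rho_*-g$. For a smooth field $\varphi$, let $M=\int\rho\,u\cdot\varphi$. Then
$$\dot M=\int\rho\,u\cdot(u\cdot\nabla)\varphi+\int\rho\,\varphi\cdot(F+g-\nabla U*\rho).$$
Since $\nabla U$ is bounded, whenever $\mathcal E\le1$ we have
$$|M|+\Big|\dot M-\int\rho_*\,\varphi\cdot(F-f_*)\Big|\le C_\varphi\mathcal E.\tag{26}$$

(a) Choose $g$ with $[f_*]_D>n$. The set $\{\bar K*m:|m|\le n,\ \operatorname{supp}m\subset\bar\Omega\}$ is convex and compact in $C(D)$, and hence in $L^2(\rho_*)$. It does not contain $f_*$, because continuous fields that agree $\rho_*$-almost everywhere agree on $D$.

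By separation and density, there is a smooth $\varphi$ with $\int\rho_*\varphi\cdot(F-f_*)\ge2$ for every configuration. If eventually $\mathcal E\le\min\{1,1/C_\varphi\}$, then (26) gives $\dot M\ge1$ and $|M|\le1$ for all large times. This is impossible.

(b) For each configuration, some smooth $\varphi$ satisfies $\int\rho_*\varphi\cdot(F-f_*)>2$. The configuration space is compact. So there are finitely many such fields and a number $\delta_0\in(0,1]$ such that one of the fields works throughout any ball of radius $\delta_0$, in the maximum metric.

On $[t,t+\delta_0/V]$ the configuration stays in such a ball. Let $C\ge1$ bound the finitely many constants $C_\varphi$. If $\sup_{[t,t+1]}\mathcal E>1/C$, there is nothing to prove. Otherwise, (26) gives $\dot M\ge1$ on the short interval, and so $\delta_0/V\le2C\sup_{[t,t+1]}\mathcal E$. ∎

Suppose that Assumptions 1–3 hold, $u_0=0$ and $n_*(\rho_0)\le n_*(\rho_*)$. By Theorems 2 and 3(a), the smallest team that solves the evacuation problem has exactly $\lceil n_*(\rho_*)\rceil$ robots, provided $n_*(\rho_*)$ is not an integer. If it is an integer, the smallest team has $n_*(\rho_*)$ or $n_*(\rho_*)+1$ robots.

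For a Lipschitz kernel, the fields of single configurations form a set of Hausdorff dimension at most $3n$. So Theorem 3(b) applies to some $g$ whenever the restrictions of $\mathcal G$ to $D$ form a convex set of larger dimension. Exponential convergence then forces exponentially growing speeds or turning rates, for any controller.

**Remark 2.** Some conditions on regularity and strength are unavoidable.

First, suppose that $\bar K\in C_c^\infty$ and that two fields in $\mathcal G$ differ by a field that is not smooth in $\operatorname{int}D$. This difference has infinite cost, so $n_*(\rho_*)=\infty$ and no team succeeds.

Second, coverage cannot replace a condition on strength, even if $G=0$ and only the density is required to converge. Let $0\in\Omega$, and put
$$\Pi=-\tfrac12\iint\rho_*(x)\rho_*(y)\,(x-y)\cdot\nabla U(x-y)\,dx\,dy.$$
If $C_r/\sigma_r>C_a/\sigma_a$, then $\Pi>0$ for a target with small support or a narrow Gaussian target. If $\rho\to\rho_*$ in $L^1$, then
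$$\frac{d^2}{dt^2}\,\frac12\int\rho|x|^2\ge\Pi-n\|\bar K\|_\infty\operatorname{diam}\Omega-o(1).$$
The second moment is bounded, so $n\|\bar K\|_\infty\operatorname{diam}\Omega\ge\Pi$. Multiplying $\bar K$ by a small constant violates this inequality and leaves coverage unchanged. For such data, no global solution converges as stated in [1, Theorem 2].

## IV. Implementation

The controller is centralized. Offline, it computes the plan from the proof of Theorem 2, and then chooses $L$, $T_1$ and $h_0$ in that order. Online, it runs the following loop.

**Algorithm 1 (Robot-guided evacuation).** At each sampling time $t_\nu$:

1. Recover $G^\circ$ on the last interval from the observed motion, and form $\hat G_\nu$.
2. Update the extension of $(X,u)$ by (12).
3. If a new stage begins, compute its cubic $Z$.
4. Compute $b(t_\nu)$, and solve the convex problem (4) for the field in (11).
5. Send the robots on the tour of Lemma 2.

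The scheme is idealized. It uses exact accelerations of the crowd, as the direction controller of [1] does through the time derivative of its desired force. Its sampling rate and inputs grow without bound, and Theorem 3(b) shows that growth of the speeds is in general unavoidable. Obstacles enter only through $G$ and do not constrain the robots. The results concern the continuum model, and we report no simulations.

## V. Conclusion

We proved global existence and exponential convergence for the two-scale evacuation model of [1], under persistent unknown forces and without coverage. The proof requires an elliptic kernel, spatially regular data, exact observation and unconstrained inputs. For the densities of Assumption 3, a crowd at rest, and a target at least as hard to hold as the initial crowd, the holding number of the target determines the size of the team, up to the integer borderline case. It remains open whether the condition on the initial density can be weakened, and what the best achievable accuracy is when robot speeds are bounded.
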